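# Distributed Reconstruction from 1-Bit Measurements: Node-wise Minimax Rates and the Price of Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed 1-bit compressive sensing (CS), nodes may differ in their signals, sample sizes, noise levels and sign-flip probabilities. For $m$ signals in $\mathbb R^p$ within angle $\theta$ of one another, Li, Qin, Sun and Zhu (2025) state the error bound $O\{(p\log p/N)^{1/2}+p^{1/2}/n_j\}$, where $n_j$ and $N$ are the local and total sample sizes. We determine the minimax error for the direction of each signal, up to constants, whenever every node has an effective sample size of order at least $\log m$. For nodes of equal size $n$, with noise level $\sigma\le1$ and flip probabilities bounded away from $1/2$, it is
$$\min\big\{1,\ (\sigma p/n)^{1/2}+p/n,\ \ \theta+(\sigma p/N)^{1/2}+p/N\big\}.$$
This rate has no logarithmic factor and can be as fast as $p/N$. Its dependence on $\theta$ shows that the earlier bound cannot hold uniformly in $m$. The rate is attained in polynomial time with $O(\log N)$ communication rounds, without knowledge of $\theta$, the flip probabilities or the design covariance. If the noise levels are also unknown, the error grows by at most a factor of order $(1+m/p)^{1/4}$. We prove that no estimator achieves a smaller order.

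## 1 Introduction

1-bit CS (Boufounos and Baraniuk, 2008) recovers the direction of a signal from the signs of linear measurements. Huang et al. (2018) showed that least squares (LS) does so despite additive noise and random sign flips. Chen and Zhu (2023) considered a network that observes one signal through channels of different quality.

Li et al. (2025) let the signals vary too, subject to a bound $\theta$ on their pairwise angles, and couple the local LS problems by a squared cosine penalty. Their main result (their Theorem 3.2) assumes balanced sample sizes of order at least $p\log p$ and a mild lower bound on $\cos\theta$. It states that
$$\|\hat\beta_j/a_j-\beta_j^*\|=O\{(p\log p/N)^{1/2}+p^{1/2}/n_j\},\tag{1.1}$$
where $a_j$ is the gain of the $j$-th channel. This leaves open how the best possible error depends on $\theta$ and on the channels, and what is lost when these are unknown.

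Two lines of work give partial answers. For a single sample without flips, the direction error in logistic and probit regression decreases from $(p/n)^{1/2}$ to $p/n$ as the noise vanishes. Hsu and Mazumdar (2024) established this for logistic regression up to logarithms, and Matsumoto and Mazumdar (2025) gave an efficient algorithm for both models. Chardon et al. (2024) obtained bounds without logarithms for the logistic maximum likelihood estimator.

In multi-task learning, Duan and Wang (2023) and Tian et al. (2023) obtained errors of the form "the smaller of a local rate and a dissimilarity plus a pooled rate". Their rates are of root-$n$ type and require at least order $p$ observations per task. Niu et al. (2024) and Cai et al. (2026) give sharp rates for an exactly shared subspace. To our knowledge, no earlier result identifies how 1-bit channels of unequal and unknown quality combine.

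We make three contributions.

1. **The minimax rate at each node.** Theorems 3.1 and 3.2 give matching bounds in terms of $\theta$ and all the individual sample sizes, noise levels and flip probabilities. The sample sizes need not be balanced and may all be far below $p$.
2. **A distributed algorithm that attains it.** Each node exchanges $O(p)$ numbers in each of $O(\log N)$ rounds, and the error decreases geometrically (Theorem 3.4).
3. **The price of unknown noise levels.** The worst-case loss relative to known noise levels is exactly of order $(1+m/p)^{1/4}$ (Theorems 3.1 and 3.3). Uniform adaptation at constant cost is therefore possible if and only if $m=O(p)$.

Several ingredients are borrowed. The kernel-weighted score comes from Horowitz (1992), and Chen et al. (2024) use it in a distributed setting with shrinking bandwidths. It is related to margin-based localization (Awasthi et al., 2017). Spectral initialization from local averages appears in Niu et al. (2024), and normalized steps of geometrically decreasing length in Goffin (1977). Our final selection step follows Lepski (1990). Hiding accurate sources among less accurate ones is the idea behind the subset-of-signals lower bounds of Liang and Yuan (2020) and Compton and Schramm (2026). The main new device is a two-bandwidth weight for nodes that cannot resolve their own noise level.

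Section 2 develops the method, Section 3 states the guarantees, and Section 4 concludes. The proofs are in the appendices.

## 2 Methodology development

### 2.1 Problem setup

Node $k\in\{1,\dots,m\}$ observes pairs $(x_{i,k},y_{i,k})$ with
$$y_{i,k}=\xi_{i,k}\,\mathrm{sign}(x_{i,k}^\top\beta_k^*+\varepsilon_{i,k}),\qquad i=1,\dots,n_k.$$
Here $\beta_k^*\in\mathbb R^p$ with $p\ge2$, the design has covariance $\Sigma$, and the noise has variance $\sigma_k^2\ge0$. The flip $\xi_{i,k}\in\{\pm1\}$ equals $1$ with probability $q_k\ne1/2$. We write $\|w\|_\Sigma^2=w^\top\Sigma w$ and normalize $\|\beta_k^*\|_\Sigma=1$. Define
$$a_k=(2q_k-1)\Big\{\frac{2}{\pi(1+\sigma_k^2)}\Big\}^{1/2},\qquad s_k=n_ka_k^2,\qquad \nu_k=\frac{\sigma_k}{(1+\sigma_k^2)^{1/2}}.$$
These are the gain, the effective sample size and the relative noise level. Put
$$N=\sum_kn_k,\qquad S=\sum_ks_k,\qquad s_{\min}=\min_ks_k,\qquad \Lambda=(1+m/p)^{1/4}.$$

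The pairs $(\beta_k^*,q_k)$ and $(-\beta_k^*,1-q_k)$ give the same law. We therefore measure directional error by $d(w,w')$, the sine of the angle between the lines spanned by $w$ and $w'$. This is a metric on lines. We also bound the loss used in (1.1).

### 2.2 Noise-adaptive aggregation

Node $k$ splits its data into five disjoint batches $\mathcal D_{k,1},\dots,\mathcal D_{k,5}$ of size $\bar n_k=\lfloor n_k/5\rfloor$. Let $v$ be a leading unit left singular vector of $Z=[Z_1,\dots,Z_m]$, where
$$Z_k=\bar n_k^{-1/2}\sum_{\mathcal D_{k,1}}yx.$$
Given $v$, the node estimates its gain up to a constant factor by
$$\hat a_k=\bar n_k^{-1}\sum_{\mathcal D_{k,2}}y\,v^\top x,\qquad \hat s_k=n_k\hat a_k^2 .$$

Suppose that a current estimate $w$ has error of order $r$. The informative measurements at node $k$ are then those with $|w^\top x|$ of order at most $r+\nu_k$. To estimate this width, let $K(\zeta)=e^{-\zeta^2/2}$ and
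$$A_k(h)=\frac1{\bar n_kh^2}\sum_{\mathcal D_{k,3}}y\,(w^\top x)K(w^\top x/h).$$
This statistic is comparable to $a_k$ until $h$ falls below the scale on which labels are blurred. For a small constant $c_*>0$, we set
$$\hat\nu_k(w,r)=\max\big\{h\in\{1,\tfrac12,\tfrac14,\dots\}:\ h\ge r,\ A_k(h)/\hat a_k<c_*\big\},\tag{2.1}$$
with $\max\emptyset=0$. The node uses the two bandwidths
$$h_k=r+\hat\nu_k(w,r)+\frac1{\hat s_k},\qquad g_k=r+\frac1{\Lambda^2\hat s_k},$$
and the weight function
$$\psi_k(\zeta)=\frac{\hat a_k}{h_k}\Big\{rK(\zeta/h_k)+\frac1{\Lambda\hat s_k}K(\zeta/g_k)\Big\}.\tag{2.2}$$

The first term suffices when $r+\nu_k\ge1/s_k$. A node cannot distinguish noise levels far below $1/s_k$, but a large network can profit from them. The second term collects part of that information, and its height is chosen to keep the added variance of the whole network under control.

If the noise levels are known, the network can instead use
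$$h_k=r+\nu_k,\qquad \psi_k(\zeta)=\hat a_k\,(r/h_k)\,K(\zeta/h_k).\tag{2.3}$$

### 2.3 Distributed algorithm and implementation

The iterates lie in the hyperplane $\mathcal H=\{w:v^\top w=1\}$. For a small constant $\eta$, let $r_t=(1-\eta^2)^t$, and let $T$ be the first index with $r_T\le1/N$. Let $\mathcal G_t$ be a cubic lattice in $\mathcal H$, determined by $v$ and containing it, with mesh $\eta^2r_t/\sqrt p$. Rounding to these lattices lets us reuse the same data in every round.

**Algorithm 1 (network estimate).** Compute $v$ and the $\hat a_k$, and set $w_0=v$. For $t=0,\dots,T-1$:

1. (Broadcast) The server sends $w=w_t$ to all nodes.
2. (Local update) With $r=r_t$, node $k$ forms $\psi_k$ and returns
$$U_k=\sum_{\mathcal D_{k,4}}y\,\psi_k(w^\top x)\,x,\qquad V_k=\sum_{\mathcal D_{k,4}}(w^\top x)\,x.$$
3. (Server update) With $U=\sum_kU_k$ and $V=\sum_kV_k$, the server computes
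$$G=U-\frac{w^\top U}{w^\top V}\,V,\qquad D=(I-vv^\top)G.$$
It takes $w_{t+1}$ to be a point of $\mathcal G_{t+1}$ nearest to $w_t+\eta r_tD/\|D\|$, where $0/0=0$.

The output is $w_T$.

**Algorithm 2 (estimate at node $j$).**

1. Let $w^{\rm net}$ be the output of Algorithm 1. Let $w^{\rm loc}$ be its output on node $j$ alone, with $m=1$ and weights (2.2).
2. Take $\hat a_j$ and $\hat s_j$ from the local run and set $r=p/\hat s_j$. Evaluate (2.1) with batch 5 in place of batch 3, and put $\hat\delta_j=[r\{r+\hat\nu_j(w^{\rm loc},r)\}]^{1/2}$.
3. For a large constant $C_*$, set $\hat w=w^{\rm net}$ if $d(w^{\rm net},w^{\rm loc})\le C_*\hat\delta_j$. Otherwise set $\hat w=w^{\rm loc}$.
4. Return $\hat\beta_j=\hat w\,\sum_{\mathcal D_{j,5}}y\,\hat w^\top x\big/\sum_{\mathcal D_{j,5}}(\hat w^\top x)^2$.

## 3 Theoretical guarantees

We use the following conditions.

- **(C1)** The variables $x_{i,k}\sim\mathcal N(0,\Sigma)$, $\varepsilon_{i,k}\sim\mathcal N(0,\sigma_k^2)$ and $\xi_{i,k}$ are mutually independent.
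- **(C2)** The eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]\subset(0,\infty)$.
- **(C3)** $s_{\min}\ge C_0\log(2m)$ for a sufficiently large constant $C_0$.
- **(C4)** $d(\beta_j^*,\beta_k^*)\le\sin\theta$ for all $j,k$, where $\theta\in[0,\pi/2]$.

Conditions (C1), (C2) and (C4) are those of Li et al. (2025), except that we allow $\theta=\pi/2$ and state the Gaussian noise that their formula for $a_k$ presupposes. Condition (C3) replaces their balance and local sample size assumptions.

All constants, including $C_0,c_*,C_*$ and $\eta$, depend only on $C_{\min}$ and $C_{\max}$. The constants $c,C>0$ may change from line to line, and $f\asymp g$ means $c\le f/g\le C$.

### 3.1 Nonasymptotic error bound

We measure the information at node $k$ about a rotation of size $r$ by
$$I_k(r)=\frac{s_kr^2}{r+\nu_k},\qquad \tilde I_k(r)=\frac{s_kr^2}{r+\nu_k+1/s_k}.$$
The second version ignores noise scales below $1/s_k$. Define $\delta_j$, $\delta_{\rm net}$ and $\tilde\delta_{\rm net}$ as the positive solutions of
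$$I_j(\delta_j)=p,\qquad \sum_kI_k(\delta_{\rm net})=p,\qquad \sum_k\tilde I_k(\tilde\delta_{\rm net})=p,$$
and let $\bar\delta=\min\{\Lambda\delta_{\rm net},\tilde\delta_{\rm net}\}$. We have $\tilde I_k(r)\le I_k(r)\le s_kr$. Under (C3), also $\tilde I_k(r)\ge s_kr^2/3$ for $r\le1$. Hence
$$\delta_j\asymp(\nu_jp/s_j)^{1/2}+p/s_j,\qquad p/S\le\delta_{\rm net}\le\bar\delta,\qquad \min\{1,\bar\delta\}\le(3p/S)^{1/2}.\tag{3.1}$$

**Theorem 3.1 (Error bound).** *Assume (C1)–(C4) and fix $j$. With probability at least $1-e^{-2p}-e^{-cs_{\min}}$,*
$$d(\hat\beta_j,\beta_j^*)\le C\min\{\delta_j,\ \theta+\bar\delta\}.\tag{3.2}$$
*For $1\le\ell\le cs_j$, outside a further event of probability at most $8e^{-\ell}$,*
$$\|\hat\beta_j/a_j-\beta_j^*\|\le C\min\{\delta_j,\ \theta+\bar\delta\}+C(\ell/s_j)^{1/2}.\tag{3.3}$$
*If the noise levels are known and the network run uses (2.3), both bounds hold with $\delta_{\rm net}$ in place of $\bar\delta$.*

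When the gains are bounded away from zero, (3.1) shows that (3.2) is at most of order
$$\min\{(p/n_j)^{1/2},\ \theta+(p/N)^{1/2}\}$$
for every $m$. Thus neither the logarithm nor the term $p^{1/2}/n_j$ in (1.1) is needed for the direction.

For accurate channels the improvement is polynomial. Suppose that all $\sigma_k\le1$ and $|2q_k-1|\asymp1$. Then $\delta_{\rm net}\asymp\{p/\sum_k(n_k/\sigma_k)\}^{1/2}$ as long as this quantity is at most $\min_k\sigma_k$. If all $\sigma_k=0$, then $\delta_{\rm net}\asymp p/N$ despite the flips.

### 3.2 Minimax optimality and the price of adaptation

**Theorem 3.2 (Lower bound).** *Assume (C1) and (C2). Fix $j$, $\Sigma$, $\theta$ and all $(n_k,\sigma_k,q_k)$. For every estimator $\check\beta_j$, which may use these quantities and the pooled data, there are signals satisfying (C4) such that*
$$\Pr\big[d(\check\beta_j,\beta_j^*)\ge c\min\{1,\ \delta_j,\ \theta+\delta_{\rm net}\}\big]\ge1/4.$$

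Since $d\le1$, Theorems 3.1 and 3.2 identify the minimax rate for every fixed configuration satisfying (C3). The last term of (3.3) comes from estimating the gain. Appendix B.2 shows that an error of order $s_j^{-1/2}$ is unavoidable in that loss when $q_j\in[1/4,3/4]$ is unknown.

Theorem 3.2 also limits how (1.1) can be read. Take $\Sigma=I$, $\theta=\pi/4$, $\sigma_k=1$, $q_k=3/4$, $m=p$ and $n_k=p^2$. The hypotheses of (1.1) hold for large $p$, and its right side is $O\{(\log p)^{1/2}/p\}$. Its left side is at least $d(\hat\beta_j,\beta_j^*)$, which for some signals is at least $cp^{-1/2}$ with probability at least $1/4$. So no estimator satisfies (1.1) with a constant independent of $m$. The explicit version in Li et al. (2025, Lemma A.1) carries a factor of at least $N/\min_kn_k$, and with that factor it does not improve on local LS.

For unknown noise levels, $\bar\delta\asymp\delta_{\rm net}$ if $m=O(p)$, and also if $\nu_k\ge1/s_k$ for all $k$. In general the factor $\Lambda$ is necessary.

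**Theorem 3.3 (Price of unknown noise).** *Let $\Sigma=I$, $\theta=0$, $q_k=3/4$ and $n_k=n\ge p$. For every $m$ and every estimator $\check\beta$ that is not given the noise levels, there are a common signal $\beta^*$ and levels $\sigma_1,\dots,\sigma_m\in\{0,1/n\}$ such that*
$$\Pr\big\{d(\check\beta,\beta^*)\ge c\,(1+m/p)^{1/4}\,\delta_{\rm net}\big\}\ge1/8,$$
*where $\delta_{\rm net}$ is evaluated at these levels.*

Here $n$ may be arbitrarily large, so more data per node does not remove the worst-case price.

### 3.3 Convergence rate of Algorithm 1

**Theorem 3.4 (Geometric convergence).** *Assume (C1)–(C4) and fix $j$. With probability at least $1-3e^{-4p}-2me^{-cs_{\min}}$,*
$$d(w_t,\beta_j^*)\le C\{(1-\eta^2)^t+\theta+\bar\delta\}\qquad\text{for all }t\le T.$$
*In particular, $d(w_T,\beta_j^*)\le C(\theta+\bar\delta)$. With the weights (2.3), $\bar\delta$ may be replaced by $\delta_{\rm net}$.*

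The algorithm need not know when it has reached its final accuracy, because all later steps have total length of that same order.

## 4 Conclusions

Under angular similarity, the minimax error for the direction at node $j$ is of order $\min\{1,\delta_j,\theta+\delta_{\rm net}\}$. A communication-efficient algorithm attains it, and unknown noise levels cost a worst-case factor of order $(1+m/p)^{1/4}$.

The upper bounds concern a new estimator rather than the cosine-penalized one. They rely on Gaussian designs and noise, and we have neither optimized the constants nor tested the method numerically. Sparse signals, and nodes too weak to satisfy (C3), remain to be treated.

## Appendix A. Proofs of the upper bounds

Write $\beta_k=\beta_k^*$, $\kappa=C_{\max}/C_{\min}$, $B=2\sqrt\kappa$ and $\mathcal W=\{w\in\mathcal H:\|w\|\le2B\}$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

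We use Bernstein's inequality in the following form (Boucheron et al., 2013, Section 2.8). If the $W_i$ are independent and $\sum_iE|W_i|^l\le l!\,\mathsf v\,\mathsf b^{l-2}/2$ for all integers $l\ge2$, then
$$\Pr\Big\{\Big|\sum_i(W_i-EW_i)\Big|\ge\ell\Big\}\le2\exp\Big\{-\frac{\ell^2}{2(\mathsf v+\mathsf b\ell)}\Big\}.$$
We also use two facts from Vershynin (2018, Chapter 4). The unit sphere of $\mathbb R^p$ has an $\epsilon$-net of at most $(1+2/\epsilon)^p$ points. The empirical second moment matrix of $n\ge p$ independent $\mathcal N(0,\Sigma)$ vectors is within $C(p/n)^{1/2}$ of $\Sigma$ in operator norm, with probability at least $1-e^{-4p}$.

Since $d(w,w')=\min_\lambda\|w'-\lambda w\|/\|w'\|$, an invertible linear map multiplies $d$ by at most its condition number. If $w\in\mathcal H$ and $e\perp v$, then $(e^\top w)^2\le\|e\|^2(\|w\|^2-1)$. Consequently, for $w,w'\in\mathcal H$ and $e\perp v$,
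$$\min_\lambda\|e-\lambda w\|\ge\frac{\|e\|}{\|w\|},\qquad \frac{\|w-w'\|}{\|w\|\|w'\|}\le d(w,w')\le\|w-w'\|.\tag{A.1}$$

### A.1 Moments and initialization

For $w\ne0$, put $\zeta=w^\top x$ and $z=x-\Sigma w\,\zeta/\|w\|_\Sigma^2$. Then $z$ is independent of $\zeta$. Its covariance is $\Gamma=\Sigma-\Sigma ww^\top\Sigma/\|w\|_\Sigma^2$, and $\Gamma w=0$. For a measurement from node $k$, define
$$\tau_k^2=\mathrm{Var}(\zeta\mid x^\top\beta_k+\varepsilon)=\min_\lambda\|w-\lambda\beta_k\|_\Sigma^2+\nu_k^2(w^\top\Sigma\beta_k)^2,\qquad \omega_k(h)=\frac h{(h^2+\tau_k^2)^{1/2}}.$$

**Lemma A.1.** *At node $k$, $E(yx)=a_k\Sigma\beta_k$, and for every $h>0$,*
$$E\{yK(\zeta/h)z\}=a_k\omega_k(h)\Gamma\beta_k,\qquad E\{yK(\zeta/h)\zeta\}=a_k\omega_k(h)\frac{h^2\,w^\top\Sigma\beta_k}{h^2+\|w\|_\Sigma^2}.$$

*Proof.* Suppose that $\sigma_k>0$, so that $E(y\mid x)=(2q_k-1)\{2\Phi(x^\top\beta_k/\sigma_k)-1\}$. Let $M=E\{yK(\zeta/h)x\}$. Gaussian integration by parts gives
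$$M=a_k\,E\{K(\zeta/h)\mid x^\top\beta_k+\varepsilon=0\}\,\Sigma\beta_k-h^{-2}(w^\top M)\,\Sigma w.$$
Under the conditioning, $\zeta\sim\mathcal N(0,\tau_k^2)$, so the conditional expectation is $\omega_k(h)$. Applying $I-\Sigma ww^\top/\|w\|_\Sigma^2$ gives the first displayed identity, and applying $w^\top$ gives the second. Letting $h\to\infty$ gives $E(yx)$. The case $\sigma_k=0$ follows by dominated convergence. ∎

**Lemma A.2.** *Suppose that $\theta\le c_0$ and $S\ge p/c_0$ for a small constant $c_0$. With probability at least $1-e^{-4p}-2me^{-cs_{\min}}$ over batches 1 and 2, the signs of the pairs $(a_k,\beta_k)$ can be chosen so that the following holds. With $b_k=\beta_k/(v^\top\beta_k)$, for all $j,k$ and all $w\in\mathcal W$,*
$$v^\top\beta_k\asymp1,\quad \|b_k\|\le B,\quad \|b_k-b_j\|\le B^2\theta,\quad w^\top\Sigma\beta_k\asymp1,\quad \hat a_k/a_k\asymp1.$$

*Proof.* Since $|y|=1$, the variable $e^\top(Z-EZ)f$ has sub-Gaussian norm at most $C$ for all unit vectors $e,f$. A union bound over two $1/4$-nets gives $\|Z-EZ\|\le C(p+m)^{1/2}$ with probability at least $1-e^{-4p}$.

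Let $u_k=\Sigma\beta_k/\|\Sigma\beta_k\|$, so that $d(u_k,u_j)\le\kappa\theta$. By Lemma A.1, for every $k$,
$$\|u_k^\top EZ\|\ge c\sqrt S,\qquad \|(I-u_ku_k^\top)EZ\|\le C\theta\sqrt S.$$
By (C3), $(p+m)/S\le c_0+1/(C_0\log2)$, which is small. Thus $\|Z\|\ge c\sqrt S$ and
$$d(v,u_k)\le\frac{\|(I-u_ku_k^\top)Z\|}{\|Z\|}\le C\theta+C\Big(\frac{p+m}S\Big)^{1/2}.$$
Choose the signs so that $v^\top u_k\ge0$. For small $c_0$ and large $C_0$, we obtain $\|v-u_k\|\le1/(4B)$.

Now $u_k^\top\beta_k/\|\beta_k\|=1/(\|\Sigma\beta_k\|\|\beta_k\|)\ge2/B$. Hence $v^\top\beta_k\ge\|\beta_k\|/B$, which gives the first two claims. The third follows from (A.1). For $w\in\mathcal W$ we have $w^\top u_k\ge1-2B/(4B)=1/2$, which gives the fourth.

Finally, $E(\hat a_k\mid v)/a_k=v^\top\Sigma\beta_k\asymp1$. The sub-Gaussian tail bound shows that the fifth claim fails at node $k$ with probability at most $2e^{-cs_k}$. ∎

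In Lemmas A.3–A.5 we condition on batches 1 and 2, and assume the hypotheses and conclusions of Lemma A.2. Then $\hat s_k\asymp s_k$. For $w\in\mathcal W$, the density of $\zeta$ is at most $C$, and
$$c\nu_k\le\tau_k\le C(\|w-b_k\|+\nu_k).\tag{A.2}$$

### A.2 The bandwidths

**Lemma A.3.** *There are constants $c_*,c_1>0$ such that, for fixed $w\in\mathcal W$, $r>0$ and $h_0\ge\max\{\tau_k,1/s_k\}$,*
$$\Pr(\hat\nu_k\ge h_0)\le Ce^{-cs_kh_0},\qquad \Pr(r+\hat\nu_k<c_1\tau_k)\le2e^{-cs_k\tau_k}.$$

*Proof.* For $h\le1$, Lemmas A.1 and A.2 give $EA_k(h)/\hat a_k\asymp\omega_k(h)$. Choose $c_*$ so that this ratio is at least $2c_*$ when $h\ge\tau_k$. Then choose $c_1$ so that it is at most $c_*/2$ when $h\le2c_1\tau_k$. As $\tau_k\le C$, we may also assume $2c_1\tau_k\le1$.

The variable $y(\zeta/h)K(\zeta/h)$ is bounded by $1$ and has second moment at most $Ch$. Bernstein's inequality gives
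$$\Pr\{|A_k(h)-EA_k(h)|\ge c_*|\hat a_k|/2\}\le2e^{-cs_kh}.$$
Summing over dyadic $h\ge h_0$ proves the first claim, since $s_kh_0\ge1$. The second claim is trivial if $r\ge c_1\tau_k$. Otherwise, apply the last display to a dyadic $h\in[c_1\tau_k,2c_1\tau_k]$. ∎

Now fix $r\in(0,1]$ with $r\ge\theta$, and $w\in\mathcal H$ with $\|w-b_j\|\le Br$. Then $w\in\mathcal W$, and $c\nu_k\le\tau_k\le C(r+\nu_k)$ by (A.2). Define
$$J_k=\tilde I_k(r)+I_k(r/\Lambda),\qquad J=J(r)=\sum_kJ_k,\qquad X_k=\frac{s_kr^2}{h_k},$$
$$\mu_k=\frac{\bar n_ka_k\hat a_k\,v^\top\beta_k}{h_k}\Big\{r\,\omega_k(h_k)+\frac{\omega_k(g_k)}{\Lambda\hat s_k}\Big\}>0,\qquad \mu=\sum_k\mu_k.$$
The $X_k$ will control the variance of the score and the $\mu_k$ its mean. Many nodes may choose poor bandwidths, so we bound only the sums.

**Lemma A.4.** *With probability at least $1-2e^{-J/4}$ over batch 3, we have $\sum_kX_k\le CJ$ and $r\mu\ge cJ$.*

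*Proof of the first bound.* We show that $Ee^{\gamma X_k}\le e^{C\tilde I_k(r)}$ for a small constant $\gamma$. If $\nu_k\le r+1/s_k$, then $X_k\le C\tilde I_k(r)$ always, and the claim holds.

Otherwise put $u=s_kr$ and $\ell=s_k\nu_k>1+u$, so that $\tilde I_k(r)\ge u^2/(2\ell)$. By Lemma A.3, $X_k\le C\tilde I_k(r)$ outside an event of probability at most $2e^{-c\ell}$. In all cases,
$$X_k\le Cu^2/(1+u)\le C\min\{u^2,\ell\}.$$
Using $e^a-1\le ae^a$ for $a\ge0$, we get for small $\gamma$
$$Ee^{\gamma X_k}\le e^{C\gamma\tilde I_k(r)}+Cu^2e^{C\gamma\ell-c\ell}\le e^{C\gamma\tilde I_k(r)}+Cu^2/\ell\le e^{C\tilde I_k(r)}.$$
Independence and Markov's inequality give $\sum_kX_k\le CJ$ with probability at least $1-e^{-J}$.

*Proof of the second bound.* Let $E_k=\{\hat\nu_k\le L(r+\nu_k+1/s_k)\}$. Since $J_k\le2s_kr$, Lemma A.3 gives $\Pr(E_k^c)\le e^{-J_k}/2$ for a large constant $L$. On $E_k$, the first term of $\mu_k$ gives
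$$r\mu_k\ge\frac{cs_kr^2}{(h_k^2+\tau_k^2)^{1/2}}\ge c\tilde I_k(r).$$

Next, $I_k(r/\Lambda)=s_kr^2/(\Lambda r+\Lambda^2\nu_k)$. If $\Lambda r+\Lambda^2\nu_k\ge1/s_k$, this is at most $2\tilde I_k(r)$. Otherwise $r\le1/s_k$ and $\nu_k\le1/(\Lambda^2s_k)$. In that case $\tau_k\le Cg_k$, and $h_k\le C/s_k$ on $E_k$. The second term of $\mu_k$ then gives
$$r\mu_k\ge cs_kr/\Lambda\ge cI_k(r/\Lambda).$$
In both cases $r\mu_k\ge cJ_k1_{E_k}$. Moreover,
$$Ee^{-J_k1_{E_k}}=e^{-J_k}+\Pr(E_k^c)(1-e^{-J_k})\le e^{-J_k}(1+J_k/2)\le e^{-J_k/2}.$$
By independence, $\Pr(\sum_kJ_k1_{E_k}\le J/4)\le e^{-J/4}$. ∎

### A.3 The aggregated score

Let $\hat\Sigma$ be the empirical second moment matrix of all fourth batches, so that $V$ is proportional to $\hat\Sigma w$. Since $N\ge S\ge p/c_0$, the event
$$\mathcal E=\{\|\hat\Sigma-\Sigma\|\le C(p/N)^{1/2}\}$$
has probability at least $1-e^{-4p}$. For small $c_0$, the bound in $\mathcal E$ is at most $C_{\min}/2$. Put $\alpha=C_{\min}/(8B^2)$.

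**Lemma A.5.** *Fix $(w,r)$ as above, with $r\ge C_1\theta$ and $J\ge C_1p$ for a large constant $C_1$. The probability that $\mathcal E$ holds but*
$$\|G-\mu\Gamma(b_j-w)\|\le\alpha\mu r\tag{A.3}$$
*fails is at most $e^{-cJ}$.*

*Proof.* Condition also on batch 3, and assume the conclusions of Lemma A.4. Let $U^\perp=\sum_k\sum_{\mathcal D_{k,4}}y\psi_k(\zeta)z$.

*Mean.* Lemma A.1 and $\Gamma w=0$ give $EU^\perp=\sum_k\mu_k\Gamma(b_k-w)$. Since every $\mu_k$ is positive,
$$\|EU^\perp-\mu\Gamma(b_j-w)\|\le C\mu\theta.$$

*Fluctuation.* We have $|\psi_k|\le|\hat a_k|\le C$ and $EK(\zeta/h)^2\le Ch$. Using $s_kh_k\ge c$,
$$\bar n_kE\psi_k(\zeta)^2\le C\Big(X_k+\frac{g_k}{\Lambda^2s_kh_k^2}\Big)\le C\Big(X_k+\frac r{\Lambda^2h_k}+\Lambda^{-4}\Big)\le C(X_k+\Lambda^{-4}).$$
The last step uses $r/(\Lambda^2h_k)\le r^2/h_k^2+\Lambda^{-4}$ and $r^2/h_k^2\le CX_k$. Because $m\Lambda^{-4}\le p\le J$, the sum over $k$ is at most $CJ$.

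For a unit vector $e$ and $l\ge2$, the independence of $z$ and $\zeta$ gives
$$E|y\psi_k(\zeta)e^\top z|^l\le l!\,C^lE\psi_k(\zeta)^2.$$
Apply Bernstein's inequality with $\mathsf v=CJ$ and $\mathsf b=C$ on a $1/2$-net. For any $\alpha'\in(0,1)$, this yields
$$\Pr(\|U^\perp-EU^\perp\|>\alpha'J)\le2\cdot5^pe^{-c\alpha'^2J}.$$

*Covariance correction.* Since $\sup_\zeta|\zeta\psi_k(\zeta)|\le C|a_k|\{r+1/(\Lambda^2s_k)\}$ and $s_k\ge1$, the Cauchy–Schwarz inequality gives
$$|w^\top U|\le C\sqrt N\,(r\sqrt S+\sqrt m/\Lambda^2)\le C\sqrt{NJ}.$$
Here we used $Sr^2\le3J$ and $m\Lambda^{-4}\le J$. On $\mathcal E$, therefore,
$$\|G-U^\perp\|=|w^\top U|\,\Big\|\frac{\Sigma w}{w^\top\Sigma w}-\frac{\hat\Sigma w}{w^\top\hat\Sigma w}\Big\|\le C\sqrt{pJ}.$$

As $J\le C\mu r$, the three errors sum to at most $C\mu r\{\theta/r+\alpha'+(p/J)^{1/2}\}$. Choose $\alpha'$ small and then $C_1$ large. This gives (A.3), with total failure probability at most $e^{-cJ}$. ∎

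With the weights (2.3), put $J=\sum_kI_k(r)$ and omit every term containing $\Lambda$. Then $X_k=I_k(r)$ and $r\mu_k\ge cI_k(r)$ hold deterministically, and the proof of Lemma A.5 applies unchanged.

### A.4 Proof of Theorem 3.4

Set $c_3=\alpha/(2C_{\max})$ and $\eta=c_3/(8B)$. Let $r^*=C_2(\theta+\bar\delta)$ for a large constant $C_2$. Since $d\le1$, we may assume that $\theta+\bar\delta\le c_2$ for a small constant $c_2$. Then $r^*\le1$, and Lemma A.2 applies by (3.1). Also $r^*\ge p/S>1/N$.

*Uniformity over the iterates.* The function $J(r)/r$ is nondecreasing and $J(\bar\delta)\ge p$. Hence $J(r)\ge pr/\bar\delta$ for $r\ge\bar\delta$.

At most $e^{Cp}$ points of $\mathcal G_t$ lie within $Br_t$ of $b_j$. Indeed, their lattice cells are disjoint and lie in a $(p-1)$-dimensional ball of radius $(B+1)r_t$, whose volume is at most $(Cr_t/\sqrt p)^{p-1}$.

Apply Lemma A.5 to all these points, for all $t$ with $r_t\ge r^*$. For large $C_2$, the total failure probability is at most
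$$\sum_{t:\,r_t\ge r^*}\exp(Cp-cpr_t/\bar\delta)\le e^{-4p}.$$
We work on the event that $\mathcal E$ and all these instances of (A.3) hold.

*Contraction.* Let $t^*\le T$ be the first index with $r_{t^*}<r^*$. We prove by induction that $\|w_t-b_j\|\le Br_t$ for $t\le t^*$. For $t=0$ this follows from $b_j-v\perp v$ and $\|b_j\|\le B$.

Suppose that it holds for some $t<t^*$, and write $e=b_j-w_t$ and $r=r_t$. The rounding error is at most $\eta^2r$. If $\|e\|\le Br/2$, the next error is at most $Br/2+2\eta r\le Br_{t+1}$.

Suppose instead that $\|e\|>Br/2$, so that $\|e\|\ge r$. By (A.1),
$$e^\top\Gamma e=\min_\lambda\|e-\lambda w_t\|_\Sigma^2\ge2\alpha\|e\|^2.$$
Since $e\perp v$, (A.3) gives $e^\top D=e^\top G\ge\alpha\mu\|e\|^2$ and $\|D\|\le2C_{\max}\mu\|e\|$. Thus $e^\top D/\|D\|\ge c_3\|e\|$, and
$$\Big\|e-\eta r\frac D{\|D\|}\Big\|^2\le(B^2-c_3\eta B+\eta^2)r^2\le(B-c_3\eta/4)^2r^2.$$
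After rounding, the error is at most $(B-c_3\eta/4+\eta^2)r\le B(1-\eta^2)r$. This completes the induction.

*Later steps.* Each step has length at most $2\eta r_t$, so the steps from $t^*$ onward have total length at most $2r^*/\eta$. Therefore
$$\|w_t-b_j\|\le C(r_t+\theta+\bar\delta)\qquad(t\le T).\tag{A.4}$$
The theorem follows from (A.1) and $r_T\le1/N\le\bar\delta$. For small $c_2$, (A.4) also gives $w_T\in\mathcal W$. For the weights (2.3), replace $\bar\delta$ by $\delta_{\rm net}$ throughout. ∎

### A.5 Proof of Theorem 3.1

Write $d_{\rm net}=d(w^{\rm net},\beta_j)$ and $d_{\rm loc}=d(w^{\rm loc},\beta_j)$. Theorem 3.4 gives $d_{\rm net}\le C(\theta+\bar\delta)$. For (3.2), it remains to show that
$$d(\hat w,\beta_j)\le\min\{d_{\rm net},C\delta_j\}.\tag{A.5}$$

*Case 1: $\delta_j\le c_2/2$.* The local run has $\theta=0$ and $\Lambda\le2$. By the preceding proof, the conclusions of Lemma A.2 hold for this run, $w^{\rm loc}\in\mathcal W$, and $d_{\rm loc}\le\|w^{\rm loc}-b_j\|\le C\delta_j$. At $w=w^{\rm loc}$, (A.2) and (3.1) give
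$$c\nu_j\le\tau_j\le C(\nu_j+p/s_j).$$

Batch 5 is independent of $w^{\rm loc}$, so Lemma A.3 applies with $r=p/\hat s_j\asymp p/s_j$. Let $L$ be a large constant. Use the first bound of that lemma with $h_0=\tau_j+Lp/s_j$, and use the second if $\tau_j\ge Lp/s_j$. Outside an event of probability at most $2e^{-4p}$, we obtain $r+\hat\nu_j\asymp p/s_j+\nu_j$. Hence $\hat\delta_j\asymp\delta_j$.

Choose $C_*$ so large that $d_{\rm loc}\le C_*\hat\delta_j/2$. If $w^{\rm net}$ is accepted, then $d_{\rm net}\le3C_*\hat\delta_j/2$. If it is rejected, then $d_{\rm net}\ge C_*\hat\delta_j/2\ge d_{\rm loc}$. Either way, (A.5) holds.

*Case 2: $\delta_j>c_2/2$.* Now $s_j\le Cp$. Whatever the local vector $v$ is, $|\hat a_j|\le C|a_j|+C(p/n_j)^{1/2}$ with probability at least $1-e^{-4p}$. Thus $\hat s_j\le Cp$ and $\hat\delta_j\ge c$. For large $C_*$, the network estimate is accepted. Then (A.5) holds because $d\le1\le2\delta_j/c_2$.

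By (C3), the failure probabilities sum to at most $8e^{-4p}+4me^{-cs_{\min}}\le e^{-2p}+e^{-cs_{\min}/2}$. As $\hat\beta_j$ is almost surely a nonzero multiple of $\hat w$, this proves (3.2).

For (3.3), let $w$ be either candidate, rescaled so that $\|w\|_\Sigma=1$. Both candidates are independent of batch 5. Outside an event of probability at most $8e^{-\ell}$, both satisfy
$$\Big|\frac1{\bar n_j}\sum_{\mathcal D_{j,5}}y\zeta-a_jw^\top\Sigma\beta_j\Big|+\Big|\frac1{\bar n_j}\sum_{\mathcal D_{j,5}}\zeta^2-1\Big|\le C(\ell/n_j)^{1/2}\le\frac12.$$
For the selected candidate, $\hat\beta_j/a_j$ is therefore within $C(\ell/s_j)^{1/2}$ of $(w^\top\Sigma\beta_j)w$. This vector is the $\Sigma$-orthogonal projection of $\beta_j$ onto the line through $w$, so it is within $Cd(w,\beta_j)$ of $\beta_j$. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Preliminaries

We work in whitened coordinates, where $x\sim\mathcal N(0,I)$ and the signals are unit vectors. Whitening changes $d$ by a factor of at most $\sqrt\kappa$.

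Fix a unit vector $e$. By a volume argument, the unit sphere of $e^\perp$ contains a $1/2$-separated set $\mathcal U$ of size $M\ge\max\{2,e^{cp}\}$. For $0<r\le1/2$, put
$$\beta_u=(1-r^2)^{1/2}e+ru,\qquad u\in\mathcal U.$$
Then $d(\beta_u,e)=r$, and $d(\beta_u,\beta_{u'})\ge r/4$ for $u\ne u'$.

Let $\mathrm{kl}$ denote the Bernoulli divergence. We use Fano's inequality in this form: if $M\ge2$ laws each have divergence less than $(\log M)/6$ from a common law $Q$, then every test among them has average error at least $1/4$. Indeed, by data processing, the average success probability $\pi_0$ satisfies $\mathrm{kl}(\pi_0\|1/M)<(\log M)/6\le\mathrm{kl}(3/4\|1/M)$.

The divergence between two $\{\pm1\}$-valued variables with means $f$ and $g$ equals
$$\int_g^f\frac{f-\lambda}{1-\lambda^2}\,d\lambda.\tag{B.1}$$
Multiplying both means by $\rho=2q-1$ therefore multiplies it by at most $\rho^2$. This is the contraction inequality of Ahlswede and Gács (1976).

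Finally, let $F_{\beta,\sigma}(x)=E\{\mathrm{sign}(x^\top\beta+\varepsilon)\mid x\}$. The Gaussian orthant formula gives
$$E(F_{\beta,\sigma}F_{\beta',\sigma})=\frac2\pi\arcsin\frac{\beta^\top\beta'}{1+\sigma^2}.\tag{B.2}$$

**Lemma B.1.** *Let $P_{k,u}$ be the law of all data at node $k$ when its signal is $\beta_u$. There is a law $Q_k$, not depending on $u$, such that $\mathrm{KL}(P_{k,u}\|Q_k)\le CI_k(r)$.*

*Proof.* Drop the index $k$ and put $H=(1-r^2)^{1/2}x^\top e/\max\{\sigma,r\}$. Its density is at most $C\max\{\sigma,r\}$. Under $Q$, measurements are independent and $x$ is standard normal. The label equals $1$ with probability $\Phi(H)$ and then passes through the node's flip channel. By contraction, it suffices to bound the divergence of one unflipped measurement by $Cr^2/\{(1+\sigma^2)(r+\nu)\}$.

Suppose that $\sigma\ge r$, and let $\Delta=rx^\top u/\sigma$, which is independent of $H$. Given $x$, the divergence is $\mathrm{kl}\{\Phi(H+\Delta)\|\Phi(H)\}$. This is at most $\Delta^2/2$, by data processing from a Gaussian location model. If $|H|\ge4|\Delta|$, the $\chi^2$ divergence also bounds it by
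$$\frac{\Delta^2\phi(3H/4)^2}{\Phi(H)\Phi(-H)}\le C\Delta^2(1+|H|)e^{-H^2/16}.$$
Integrating first over $H$, its expectation is at most
$$\min\{E\Delta^2,\ C\sigma E(\Delta^2+|\Delta|^3)\}\le C\min\{1,\sigma\}\,r^2/\sigma^2,$$
which is of the required order.

Suppose that $\sigma<r$, and let $\Delta=x^\top u+\varepsilon/r$. It is independent of $H$ and has variance at most $2$. The unflipped label is $y_0=\mathrm{sign}(H+\Delta)$, and the divergence is at most the cross-entropy $E\{-\log\Phi(y_0H)\}$. The integrand is at most $Ce^{-H^2/2}$ if $|H|>|\Delta|$, and at most $C(1+\Delta^2)$ otherwise. Its expectation is at most $Cr$, as required. ∎

### B.2 Proof of Theorem 3.2

We use $I_k(c'r)\le c'I_k(r)$ for a small constant $c'$.

First give every node the signal $\beta_u$, with $r=c'\min\{1,\delta_{\rm net}\}$. By Lemma B.1, the divergence from $\prod_kQ_k$ is at most $Cc'p<(\log M)/6$. Fano's inequality gives an error of at least $cr$ with probability at least $1/4$.

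Next, if $\theta>0$, give node $j$ the signal $\beta_u$ and all other nodes the signal $e$, with $r=c'\min\{\theta,\delta_j\}$. Condition (C4) holds because $\sqrt\kappa\,r\le\sin\theta$. Only node $j$ depends on $u$, so the divergence from a common law is at most $CI_j(r)\le Cc'p$. The same conclusion follows.

The larger of $\min\{1,\delta_{\rm net}\}$ and $\min\{\theta,\delta_j\}$ is at least half of $\min\{1,\delta_j,\theta+\delta_{\rm net}\}$. ∎

*The gain term in (3.3).* Let $s_j\ge1$ and $\rho=2q_j-1\in[-1/2,1/2]$. Compare $\rho$ with $\rho'=\rho(1-c's_j^{-1/2})$, keeping everything else fixed. By (B.1) and (B.2), the divergence is at most
$$n_j(\rho-\rho')^2/(1+\sigma_j^2)\le Cc'^2.$$
The two values of $a_j\beta_j^*$ differ in norm by $c's_j^{-1/2}|a_j|\|\beta_j^*\|$. Apply Fano's inequality with $M=2$. Under one of the two laws, $\|\check\beta_j/a_j-\beta_j^*\|\ge cs_j^{-1/2}$ with probability at least $1/4$.

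### B.3 Proof of Theorem 3.3

Let $C_3$ be a large constant. If $m\le C_3p$, then $\Lambda\le C$. The claim follows from Theorem 3.2 with all $\sigma_k=0$, since then $\delta_{\rm net}=2\pi p/(mn)\le\min\{2\pi,\delta_j\}$.

Assume now that $m>C_3p$. Put
$$\gamma=(p/m)^{1/4}\le1/2,\qquad r=c'\gamma^2/n.$$
Draw the noise levels independently, with $\sigma_k=0$ with probability $\gamma$ and $\sigma_k=1/n$ otherwise. Let $P_{\beta,\sigma}$ be the law of one measurement. Given the common signal $\beta$, the nodes are independent with law
$$\bar P_\beta=\gamma P_{\beta,0}^{\otimes n}+(1-\gamma)P_{\beta,1/n}^{\otimes n}.$$

*One measurement.* Let $Q=P_{e,1/n}$ and $f_{\beta,\sigma}=dP_{\beta,\sigma}/dQ-1$. Norms below are in $L^2(Q)$ or its products. All conditional label probabilities lie in $[1/4,3/4]$, so
$$\|f_{\beta,\sigma}-f_{\beta',\sigma'}\|^2\le E(F_{\beta,\sigma}-F_{\beta',\sigma'})^2.$$
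We have $1-\beta_u^\top e\le r^2$, and the derivative of $\arcsin$ on $[0,1/(1+n^{-2})]$ is at most $Cn$. Hence (B.2) gives
$$\|f_{\beta_u,0}-f_{e,0}\|^2\le\frac4\pi\arcsin r\le2r,\qquad \|f_{\beta_u,1/n}-f_{e,1/n}\|^2\le Cnr^2.$$
Also $f_{e,1/n}=0$ and $\|f_{e,0}\|^2\le4E\Phi(-n|x^\top e|)^2\le C/n$. Since $r\le1/n$, all four functions have squared norm at most $C/n$.

*One node.* Let $f$ and $g$ have $Q$-mean zero and squared norm at most $C/n$. Expand $(1+f)^{\otimes n}-(1+g)^{\otimes n}$ over subsets of coordinates. Terms belonging to different subsets are orthogonal, and telescoping each term gives
$$\|(1+f)^{\otimes n}-(1+g)^{\otimes n}\|^2\le\sum_{l=1}^n\binom nl\,l^2(C/n)^{l-1}\|f-g\|^2\le C'n\|f-g\|^2.$$
Because $\bar P_e\ge Q^{\otimes n}/2$, it follows that
$$\mathrm{KL}(\bar P_{\beta_u}\|\bar P_e)\le\chi^2(\bar P_{\beta_u}\|\bar P_e)\le C(\gamma^2nr+n^2r^2)\le Cc'p/m.$$

*The network.* The total divergence is at most $Cc'p$. Take $c'$ small and $u$ uniform on $\mathcal U$. By Fano's inequality, $d(\check\beta,\beta_u)\ge r/8$ with probability at least $1/4$ over $u$, the noise levels and the data.

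By Chernoff's bound, at least $\gamma m/2$ nodes have $\sigma_k=0$, except with probability at most $e^{-\gamma m/8}\le1/8$. So there are a fixed $u$ and a fixed noise vector with at least $\gamma m/2$ zeros for which the error is at least $r/8$ with probability at least $1/8$.

A node with $\sigma_k=0$ has $I_k(\delta)=n\delta/(2\pi)$. For this noise vector, therefore,
$$\delta_{\rm net}\le\frac{4\pi p}{\gamma mn}=\frac{4\pi\gamma^3}n.$$
Thus $r/8\ge c\gamma^{-1}\delta_{\rm net}\ge c\Lambda\delta_{\rm net}$. ∎
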